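# A Short Proof of the Discrepancy Bound for Quasi-random Discretizations of Continuous-State Markovian Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, self-contained proof of the main error bound of Rust (1997a) for discounted Markovian decision processes on $[0,1]^d$ with bounded utility and finitely many actions. Suppose that the transition densities, and their products with the value function $V$, have uniformly bounded Hardy–Krause variation. Then the value function $V_N$ computed on a grid with discrepancy $D_N^*$ satisfies $\|V-V_N\|=O(D_N^*)$. Rust's proof quotes the Koksma–Hlawka inequality, which is itself a special case of the explicit form of the bound. I prove that inequality by rounding the state space to a random finite lattice, in a way that fixes the grid and preserves Lebesgue measure on average. The argument takes no limits and needs no continuity. The error bound then follows from one centered integrand, with a constant that is at most Rust's and is sharp for every grid.

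## 1. Introduction

This paper concerns the error made when a continuous-state *Markovian decision process* (MDP) is replaced by a finite MDP on a *grid* $\{s_1,\ldots,s_N\}$. Let the state space be $S=[0,1]^d$, with finitely many actions $a$, bounded utility, discount factor $\beta\in(0,1)$ and transition density $p(s'|s,a)$. The finite problem is formed by evaluating $p$ on the grid and normalizing. Let $V$ and $V_N$ be the value functions of the two problems.

The main result of Rust (1997a), his Theorem 2.1, states that $\|V-V_N\|=O(D_N^*)$ in the supremum norm, where $D_N^*$ is the *discrepancy* of the grid. His Lemma 2.1 and inequality (2.15) give the explicit form

$$\|V-V_N\|\le \frac{\max_a\left[K_1(a)+K_2(a)\|V\|\right]}{1-\beta}\,D_N^*, \tag{1.1}$$

where, with $\mathcal V$ denoting Hardy–Krause variation,

$$K_1(a)=\sup_{s}\mathcal V\big(V(\cdot)\,p(\cdot|s,a)\big),\qquad K_2(a)=\sup_{s}\mathcal V\big(p(\cdot|s,a)\big). \tag{1.2}$$

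These constants must be finite. Rust leaves this hypothesis implicit, and section 4 shows that it cannot simply be dropped.

Rust reduces the problem to one about Markov operators by a lemma from Rust (1997b). He then introduces an unnormalized auxiliary operator and applies the inequality of Koksma (1942/43) and Hlawka (1961) to a numerator and a denominator separately. Dick, Rudolf and Zhu (2019) also use an unnormalized intermediate sum, in a related bound for differentiable integrands. The real work lies in the Koksma–Hlawka inequality. With one action and $p\equiv1$, the bound proved here *is* that inequality, so a proof that quotes it leaves out the main step.

For smooth integrands the inequality follows by integration by parts. For distribution functions of signed measures it follows from Fubini's theorem (Bouleau and Lépingle, 1994). Both cases presuppose at least left-continuity, which fails for densities like the one in Rust's replacement problem. For general integrands of bounded variation I know of three kinds of proof:

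1. The classical proof applies multidimensional Abel summation to interlaced partitions and passes to the limit in Riemann sums (Hlawka, 1961; Zaremba, 1968; Kuipers and Niederreiter, 1974).
2. Aistleitner and Dick (2015) simplify this by constructing a signed measure from Leonov's (1998) decomposition into completely monotone functions. They treat left-continuous integrands first and remove that restriction by a second argument.
3. Pausinger and Svane (2015), following Harman (2010), prove the inequality for uniform limits of step functions. Aistleitner, Pausinger, Svane and Tichy (2017) use Leonov's decomposition to show that every function of bounded variation is such a limit.

The third is closest to mine, and my step functions have the same form as those in Theorem 4.2 of Aistleitner *et al.* The difference is that mine need not approximate the integrand. I place the cuts at the coordinates of the grid, which makes the grid average exact. I choose the evaluation points between the cuts at random, which makes the integral exact on average. This removes the decomposition theorem, the signed measure, the treatment of discontinuities and the passage to the limit. I have not found this argument in the literature.

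The other ingredients are familiar. Random evaluation points are the idea behind stratified sampling (Haber, 1966), and the telescoping identity (2.6) appears in Owen (2005). The centering in section 3.2 is a standard device for ratio estimators (Fieller, 1954). It merges Rust's two estimates into one.

Section 2 gives the definitions and section 3 contains the whole proof. Section 4 uses a test problem to show that the bound is sharp, and section 5 concludes.

## 2. Background on MDPs, Discrepancy, and Variation

### 2.1 The MDP and the Embedded MDP

Let $\lambda$ be Lebesgue measure on $S=[0,1]^d$. Actions are chosen from nonempty subsets $A(s)$ of a finite set $A$. The utility $u(s,a)$ is bounded, and $p(\cdot|s,a)$ is a probability density with respect to $\lambda$. The functions $u$ and $p$ and the sets $\{s: a\in A(s)\}$ are Borel measurable. The value function is the unique bounded measurable solution of Bellman's equation (Blackwell, 1965),

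$$V(s)=\max_{a\in A(s)}\big[u(s,a)+\beta E_aV(s)\big],\qquad E_aV(s)=\int V(s')\,p(s'|s,a)\,ds'. \tag{2.1}$$

Fix grid points $s_1,\ldots,s_N\in S$ and weights $w_i\ge0$ summing to 1, and let $\lambda_N=\sum_i w_i\delta_{s_i}$. Rust's theorem is the case $w_i=1/N$. General weights cost nothing and also cover his quadrature formula (2.18). Let $p_N(\cdot|s,a)$ be a probability vector on the grid satisfying

$$w_i\,p(s_i|s,a)=Z(s,a)\,p_N(s_i|s,a),\qquad Z(s,a)=\sum_{k=1}^N w_k\,p(s_k|s,a). \tag{2.2}$$

If $Z(s,a)>0$ this is the usual normalization. If $Z(s,a)=0$, a case Rust excludes, any probability vector will do. The approximate value function is the unique bounded solution on all of $S$ of

$$V_N(s)=\max_{a\in A(s)}\big[u(s,a)+\beta E_{a,N}V_N(s)\big],\qquad E_{a,N}W(s)=\sum_{i=1}^N W(s_i)\,p_N(s_i|s,a). \tag{2.3}$$

It exists because the right side defines a contraction of modulus $\beta$ on the bounded functions.

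### 2.2 Discrepancy

**Definition 2.1:** *An anchored box is a product of $d$ subintervals of $[0,1]$, each of the form $[0,b)$ or $[0,b]$. The discrepancy of the grid is*

$$D_N^*=\sup\big\{|\lambda_N(B)-\lambda(B)| : B\text{ is an anchored box}\big\}. \tag{2.4}$$

*A sequence of grids is uniformly distributed if $D_N^*\to0$.*

Rust allows only sides of the form $[0,b)$. His version $D_N^\circ$ equals $D_N^*$ for grids in $[0,1)^d$, and $D_N^\circ\le D_N^*\le 2D_N^\circ$ always, so his theorem reads the same with either.[1]

### 2.3 Variation

A *lattice* is a set $L=L_1\times\cdots\times L_d$, where each $L_j$ is a finite subset of $[0,1]$ containing 0 and 1. Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,\ldots,1)$. For a function $g$ on $L$ put

$$\Delta_jg(y)=\begin{cases}g(y)-g(y^{j+}) & \text{if } y_j<1,\\ g(y)&\text{if } y_j=1,\end{cases}$$

where $y^{j+}$ is $y$ with $y_j$ moved to the next point of $L_j$. Let $\Delta=\Delta_1\cdots\Delta_d$.

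**Definition 2.2:** *The Hardy–Krause variation of $f:S\to R$ is the seminorm*

$$\mathcal V(f)=\sup_L\sum_{y\in L,\ y\ne\mathbf 1}|\Delta f(y)|. \tag{2.5}$$

This is the usual definition.[2] The terms with $\{j:y_j<1\}=J$ form the Vitali sum of $f$ on the face $\{x: x_j=1\text{ for } j\notin J\}$. These sums do not decrease under refinement, so (2.5) is the sum of the Vitali variations over those faces.

Summing $\Delta_jg$ over $y_j\ge x_j$ telescopes to the value of $g$ at $y_j=x_j$. Doing this in each coordinate gives

$$f(x)=\sum_{y\in L,\ y\ge x}\Delta f(y),\qquad x\in L. \tag{2.6}$$

---

[1] For an anchored box $B$, the set $B'=B\cap[0,1)^d$ is a decreasing limit of Rust's boxes, so $|\lambda_N(B')-\lambda(B')|\le D_N^\circ$. The remainder $B\setminus B'$ is Lebesgue null. Its $\lambda_N$-measure is at most $1-\lambda_N([0,1)^d)$, which is at most $D_N^\circ$ and vanishes for grids in $[0,1)^d$. For grids that touch the upper boundary, the Koksma–Hlawka inequality needs $D_N^*$: the equally weighted grid $\{(\frac12,0),(1,0)\}$ has $D_N^\circ=\frac12$, while the indicator of $\{x_2=0\}$ has variation 1 and integration error 1.

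[2] Rust refers to Bouleau and Lépingle (1994), who also consider variation in the sense of measures. That notion is covered too. If $f(x)=f(\mathbf 1)+\nu(\{y: y\ge x\})$ for a finite signed measure $\nu$, then the numbers $\Delta f(y)$, $y\ne\mathbf 1$, are the $\nu$-measures of disjoint cells, so $\mathcal V(f)\le|\nu|(S)$. Rust's formula (2.24) for smooth $f$ displays only the term $J=\{1,\ldots,d\}$. The other faces are needed, as $f(x)=x_1$ shows when $d=2$.

## 3. Deterministic Error Bounds Via Random Rounding

### 3.1 The Integration Error

**Lemma 3.1 (Koksma–Hlawka):** *If $f:S\to R$ is Borel measurable and integrable, and $\mathcal V(f)<\infty$, then*

$$\left|\int f\,d\lambda_N-\int f\,d\lambda\right|\le\mathcal V(f)\,D_N^*. \tag{3.1}$$

**Proof:** Cut the $j$th axis at 0, at 1, and at the $j$th coordinates of $s_1,\ldots,s_N$. For $t\in(0,1)^d$ define the rounding map $R_t:S\to S$ by

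$$R_t(x)_j=\begin{cases}x_j&\text{if } x_j \text{ is a cut point},\\ l+t_j(r-l)&\text{if } l<x_j<r\text{ for consecutive cut points } l,r.\end{cases}$$

The range of $R_t$ is a lattice $L$. Each coordinate map is nondecreasing and fixes 0, so for $y\in L$ the set $B_y=\{x:R_t(x)\le y\}$ is an anchored box, and $B_{\mathbf 1}=S$. By (2.6),

$$f(R_t(x))=\sum_{y\in L}\Delta f(y)\,1_{B_y}(x),\qquad x\in S.$$

Integrate this against $\lambda_N-\lambda$. Since $R_t(s_i)=s_i$ and the term $y=\mathbf 1$ cancels,

$$\left|\int f\,d\lambda_N-\int f(R_t(x))\,dx\right|\le\sum_{y\ne\mathbf 1}|\Delta f(y)|\,|\lambda_N(B_y)-\lambda(B_y)|\le\mathcal V(f)\,D_N^*. \tag{3.2}$$

Now let $t$ and $x$ be independent and uniform. The coordinates of $R_t(x)$ are independent. The $j$th falls in a gap $(l,r)$ with probability $r-l$, and is then uniform on that gap. Hence $R_t(x)$ is uniform on $S$, so $\iint f(R_t(x))\,dx\,dt=\int f\,d\lambda$. Averaging (3.2) over $t$ gives (3.1). ∎

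### 3.2 The Error in the Value Function

Define

$$K=\sup\Big\{\mathcal V\big([V(\cdot)-c]\,p(\cdot|s,a)\big):\ s\in S,\ a\in A(s),\ \inf V\le c\le\sup V\Big\}. \tag{3.3}$$

This constant does not depend on the grid. Since $\mathcal V$ is a seminorm,

$$K\le\max_a\big[K_1(a)+K_2(a)\|V\|\big]. \tag{3.4}$$

**Theorem 3.1:** *In the setting of section 2.1, suppose $K<\infty$, as is the case when Rust's constants (1.2) are finite. Then for every grid*

$$\|V-V_N\|\le\frac{\beta K}{1-\beta}\,D_N^*. \tag{3.5}$$

*In particular (1.1) holds, $\|V-V_N\|=O(D_N^*)$, and $\|V-V_N\|\to0$ along any uniformly distributed sequence of grids.*

**Proof:** Fix $s$ and $a\in A(s)$. Put $c=E_{a,N}V(s)$, which lies in $[\inf V,\sup V]$, and let $f=[V(\cdot)-c]\,p(\cdot|s,a)$. By (2.2),

$$\int f\,d\lambda_N=Z(s,a)\big[E_{a,N}V(s)-c\big]=0,\qquad \int f\,d\lambda=E_aV(s)-c.$$

Lemma 3.1 therefore gives $|E_aV(s)-c|\le KD_N^*$. Also $|c-E_{a,N}V_N(s)|\le\|V-V_N\|$, because $p_N$ is a probability vector. Subtracting (2.3) from (2.1), and using $|\max_a g_a-\max_a h_a|\le\max_a|g_a-h_a|$, we get

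$$\|V-V_N\|\le\beta\big(KD_N^*+\|V-V_N\|\big).$$

Since $\|V-V_N\|$ is finite, (3.5) follows. ∎

The proof also recovers Rust's Lemma 2.1, since $\mathcal V(f)\le K_1(a)+K_2(a)\|V\|$ for the integrand used above. For low discrepancy grids, which by definition have $D_N^*=O((\log N)^d/N)$, the theorem gives $\|V-V_N\|=O((\log N)^d/N)$ whenever $K<\infty$.

## 4. A Test Problem

Take a single action, $p\equiv1$, and any bounded Borel utility $f$. Equations (2.1) and (2.3) have the closed-form solutions

$$V=f+\frac{\beta}{1-\beta}\int f\,d\lambda,\qquad V_N=f+\frac{\beta}{1-\beta}\int f\,d\lambda_N. \tag{4.1}$$

Here $K=K_1=\mathcal V(f)$ and $K_2=0$. Three conclusions follow.

First, (3.5) reduces exactly to (3.1), and (1.1) reduces to (3.1) as $\beta\to1$. Any proof of the explicit bound therefore proves the Koksma–Hlawka inequality.

Second, the bound is sharp. Let $f$ be the indicator of a closed box $[0,y]$ with $y\neq\mathbf 1$. On any lattice containing $y$, the function $\Delta f$ equals 1 at $y$ and 0 elsewhere, so $K=1$. Every nonempty anchored box is an increasing limit of closed ones, so the supremum of $\|V-V_N\|$ over these problems is $\beta D_N^*/(1-\beta)$. Thus the factor $\beta/(1-\beta)$ cannot be lowered for any grid or any $\beta$.

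Third, some regularity hypothesis is necessary. Let $s_1,s_2,\ldots$ be a uniformly distributed sequence, and let $f$ be the indicator of the countable set $\{s_1,s_2,\ldots\}$. Then $\|V-V_N\|=\beta/(1-\beta)$ for every $N$, although $D_N^*\to0$.

## 5. Conclusion

This paper has proved Rust's discrepancy bound, including the Koksma–Hlawka inequality on which it rests, from a telescoping sum, an average over random roundings and a centered integrand. The constant $\beta K/(1-\beta)$ is at most Rust's. It is unchanged when a constant is added to the utility function, and the bound remains valid when the normalizing sum vanishes.

As in the original theorem, the hypothesis involves the unknown function $V$. I make no claim about when it can be verified from $u$ and $p$ alone, or about how $K$ grows with the dimension.

## 6. References

Aistleitner, C. and J. Dick (2015) "Functions of Bounded Variation, Signed Measures, and a General Koksma–Hlawka Inequality" *Acta Arithmetica* **167** 143–171.

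Aistleitner, C., Pausinger, F., Svane, A.M. and R.F. Tichy (2017) "On Functions of Bounded Variation" *Mathematical Proceedings of the Cambridge Philosophical Society* **162** 405–418.

Blackwell, D. (1965) "Discounted Dynamic Programming" *Annals of Mathematical Statistics* **36** 226–235.

Bouleau, N. and D. Lépingle (1994) *Numerical Methods for Stochastic Processes* Wiley, New York.

Dick, J., Rudolf, D. and H. Zhu (2019) "A Weighted Discrepancy Bound of Quasi-Monte Carlo Importance Sampling" arXiv:1901.08115.

Fieller, E.C. (1954) "Some Problems in Interval Estimation" *Journal of the Royal Statistical Society B* **16** 175–185.

Haber, S. (1966) "A Modified Monte-Carlo Quadrature" *Mathematics of Computation* **20** 361–368.

Harman, G. (2010) "Variations on the Koksma–Hlawka Inequality" *Uniform Distribution Theory* **5** 65–78.

Hlawka, E. (1961) "Funktionen von beschränkter Variation in der Theorie der Gleichverteilung" *Annali di Matematica Pura ed Applicata* **54** 325–333.

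Koksma, J.F. (1942/43) "Een algemeene stelling uit de theorie der gelijkmatige verdeeling modulo 1" *Mathematica B (Zutphen)* **11** 7–11.

Kuipers, L. and H. Niederreiter (1974) *Uniform Distribution of Sequences* Wiley, New York.

Leonov, A.S. (1998) "On the Total Variation for Functions of Several Variables and a Multidimensional Analog of Helly's Selection Principle" *Mathematical Notes* **63** 61–71.

Owen, A.B. (2005) "Multidimensional Variation for Quasi-Monte Carlo" in J. Fan and G. Li (eds.) *Contemporary Multivariate Analysis and Design of Experiments* World Scientific, 49–74.

Pausinger, F. and A.M. Svane (2015) "A Koksma–Hlawka Inequality for General Discrepancy Systems" *Journal of Complexity* **31** 773–797.

Rust, J. (1997a) "A Comparison of Policy Iteration Methods for Solving Continuous-State, Infinite-Horizon Markovian Decision Problems Using Random, Quasi-random, and Deterministic Discretizations" manuscript, Yale University.

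Rust, J. (1997b) "Using Randomization to Break the Curse of Dimensionality" *Econometrica* **65** 487–516.

Zaremba, S.K. (1968) "Some Applications of Multidimensional Integration by Parts" *Annales Polonici Mathematici* **21** 85–96.
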